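# Sharp Sketch Sizes for Convex Problems with the SRHT at Vanishing Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of a Gaussian sketch misses a convex cone once the number of rows $m$ exceeds the statistical dimension $\delta$ of the cone. We prove the same for the subsampled randomized Hadamard transform (SRHT) with one Hadamard transform and one random signed permutation. For every closed convex cone in $\mathbb R^n$, $m\geq(1+\varepsilon)\delta$ rows suffice throughout the regime $\log^3 n\ll m\ll n$. In this regime, earlier bounds for general cones lose logarithmic factors, and universality results with error $o(n)$ give no information. We also show that the SRHT keeps a convex subset of the cone at least as far from the origin as a Gaussian sketch does, which gives a sharp bound for constrained least-squares. These conclusions hold even though the SRHT need not embed the cone with bounded distortion.

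## 1 Introduction

Sketching replaces a large optimization problem by a small random one. A basic example is the constrained least-squares problem and its sketched version,
$$x^*\in\operatorname*{argmin}_{x\in\mathcal C}\|Ax-b\|^2,\qquad \hat x\in\operatorname*{argmin}_{x\in\mathcal C}\|S(Ax-b)\|^2.\tag{1}$$
Here $A\in\mathbb R^{n\times d}$, the set $\mathcal C$ is closed and convex, and $S$ has $m\ll n$ rows. The required sketch size depends on the closed cone $K$ generated by $A(\mathcal C-x^*)$, through its *statistical dimension*
$$\delta(K)=\mathbb E\|\Pi_Kg\|^2,\qquad g\sim\mathcal N(0,\mathrm{Id}),$$
where $\Pi_K$ is the Euclidean projection. For Gaussian $S$, the event $K\cap\ker S=\{0\}$ has a sharp threshold at $m=\delta(K)$ [2, 4, 8]. A Gaussian sketch is, however, slow to apply.

The standard fast substitute is the SRHT [1]. Its classical form needs order $d\log d$ rows to be injective on some $d$-dimensional subspaces [20]. Lacotte, Liu, Dobriban and Pilanci [11] studied a version that first permutes the coordinates at random. They showed that, on subspaces and for $d$, $m$, $n$ proportional, it has the limiting spectrum of a Haar sketch. They named constrained least-squares and convex optimization as directions for extension. This raises a broader question: does that one permutation make the SRHT as economical as a Gaussian sketch on every convex problem, at the small sampling rates for which sketching is intended?

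Earlier results are of two kinds. Bounds for general cones allow $m\ll n$ but lose logarithmic factors [14, 16]. For subspaces, Yang [21] removed the logarithm, up to an absolute constant, by using a second Hadamard transform.

Results with sharp constants go back to the experiments of Donoho and Tanner [6]. Oymak and Tropp [15] treat all convex cones, but for matrices with independent entries and with an error $o(n)$ in the threshold. Dudeja, Sen and Lu [7] treat structured matrices with separable regularizers. The recent paper [22] obtains the Gaussian threshold of basis pursuit for subsampled Fourier and Hadamard matrices. To our knowledge, no bound of the form $m=O(\delta(K))$ was known for the SRHT on general cones when $m\ll n$.

Throughout, $H$ is any $n\times n$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=n\,\mathrm{Id}$. The matrix $D$ is diagonal with independent random signs, $P$ is a uniform permutation matrix, and $h_1^\top,\dots,h_n^\top$ are the rows of $HDP$. A *$q$-sample* is a random subset of $[n]$ that contains each index independently with probability $q/n$. For $I\subset[n]$, let $S_I$ have rows $h_i^\top/\sqrt m$, $i\in I$. The SRHT is $S=S_I$ for an $m$-sample $I$. Up to scaling, this is the sketch of [11]. All limits are taken under
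$$m/n\to0,\qquad m/\log^3n\to\infty.\tag{2}$$
Cones, sets and vectors may depend arbitrarily on $n$. For $Q\subset[n]$, the vector $z_Q$ agrees with $z$ on $Q$ and vanishes elsewhere.

### 1.1 Summary of results and remaining questions

Our main result is Theorem 3.1. If $\delta(K)\leq\rho m$ for a fixed $\rho<1$, then $K\cap\ker S=\{0\}$ with probability tending to one. Moreover, the distance from the origin to the image of any fixed convex subset of $K$ is asymptotically at least its Gaussian value. For problem (1), the sketched optimal value is therefore at least $1-\rho-o(1)$ times the true one (Corollary 3.2).

The proof constructs a dual certificate in two stages. We first obtain an approximate certificate with the Gaussian constant (Theorem 4.1). This rests on a central limit theorem that holds simultaneously for all well-spread combinations of the sampled rows (Lemma 4.2). We then make the certificate exact with an arbitrarily small fraction of fresh rows (Theorem 4.3).

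The constant in the condition $m>\delta(K)$ is optimal among all oblivious sketches. We do not prove that the SRHT fails on each individual cone when $m<\delta(K)$. We also leave open the Euclidean convergence rate of the constrained iterative Hessian sketch, for the reason given in Remark 3.3.

## 2 Technical Background

We write $g,g'$ for independent standard Gaussian vectors, $\xi,\xi_c$ for standard Gaussian variables, and $\epsilon_i$ for independent random signs.

For a nonempty closed convex set $\mathcal Z$, the map $X=\mathrm{Id}-\Pi_{\mathcal Z}$ is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal Z)^2$. It satisfies $\|X(z)-X(z')\|^2\leq\langle X(z)-X(z'),z-z'\rangle$. For a cone $K$ with polar $K^\circ$, we have $z-\Pi_Kz\in K^\circ$ and $\operatorname{dist}(z,K^\circ)=\|\Pi_Kz\|$.

Gaussian concentration implies that every 1-Lipschitz function $f$ satisfies
$$\mathbb E e^{f(g)^2/8}\leq2e^{\mathbb Ef(g)^2/4}.\tag{3}$$
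For a $k\times N$ standard Gaussian matrix $G$, a closed convex $\mathcal Z\subset\mathbb R^N$, $t>0$ and $g'\in\mathbb R^k$,
$$\mathbb P\big(G^\top y\notin\mathcal Z\text{ for all }\|y\|\leq t\big)\leq2\,\mathbb P\big(\operatorname{dist}(tg,\mathcal Z)\geq t\|g'\|\big).\tag{4}$$
For compact $\mathcal Z$, this is Gordon's min-max inequality [8, 19] applied to $\min_{\|x\|=1}\max_{\|y\|\leq t}\{\langle y,Gx\rangle+\sup_{z\in\mathcal Z}\langle x,z\rangle\}$. The general case follows by intersecting $\mathcal Z$ with large balls.

Let $\mathcal N$ be sublinear, let $I$ be a $q$-sample, and let $|\alpha_i|\leq\bar\alpha_i$. Symmetrization and contraction [12] give, conditionally on $D,P$,
$$\mathbb E\,\mathcal N\Big(\frac1n\sum_{i=1}^n\alpha_ih_i-\frac1q\sum_{i\in I}\alpha_ih_i\Big)\leq\frac2q\,\mathbb E\,\mathcal N\Big(\sum_{i\in I}\epsilon_i\bar\alpha_ih_i\Big).\tag{5}$$
The last expectation is nondecreasing in $q$.

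We use two facts about permutations. Convex functions of a sum sampled without replacement have expectation at most that for sampling with replacement [10]. Also, if a convex set $\mathcal Z$ contains $Pv$ with probability at least $1/2$, Talagrand's convex distance inequality [18, Theorem 5.1] gives
$$\mathbb P\big(\operatorname{dist}(Pv,\mathcal Z)>2t\|v\|_\infty\big)\leq2e^{-t^2/16}.\tag{6}$$

## 3 Sketching convex sets with SRHT matrices

For a convex set $T$, define
$$\Gamma_m(T)=\mathbb E\inf_{x\in T}\Big(\|x\|-\frac{\langle g,x\rangle}{\sqrt m}\Big)_+.$$

**Theorem 3.1 (Gaussian sketch size for every cone).** *Assume (2) and fix $\rho\in(0,1)$. Let $K\subset\mathbb R^n$ be a closed convex cone with $\delta(K)\leq\rho m$. Then*
$$\mathbb P\big(K\cap\ker S=\{0\}\big)\to1.$$
*Further, for every deterministic convex set $T\subset K$ with $\operatorname{dist}(0,T)=1$,*
$$\inf_{x\in T}\|Sx\|\ \geq\ \Gamma_m(T)-o_{\mathbb P}(1)\ \geq\ 1-\sqrt\rho-o_{\mathbb P}(1).$$

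The proof is in Appendix A.3. Both conclusions have the right constants. For a matrix with independent $\mathcal N(0,1/m)$ entries, the infimum equals $\Gamma_m(T)+o_{\mathbb P}(1)$ by the convex Gaussian min-max theorem [19]. If instead $\delta(K)\geq(1+\varepsilon)m$, then for any distribution of $m\times n$ matrices, some rotation of $K$ meets the kernel nontrivially with probability tending to one. This follows by averaging the kinematic bound of [2].

**Corollary 3.2 (Least-squares and inverse moments).** *Assume (2), fix $\rho\in(0,1)$, and let $v$ be a deterministic unit vector.*

*(a) Suppose the cone associated with (1) has statistical dimension at most $\rho m$, and put $r=Ax^*-b$. Then*
$$\min_{x\in\mathcal C}\|S(Ax-b)\|^2\geq(1-\rho-o_{\mathbb P}(1))\|r\|^2,\qquad|\langle v,A(\hat x-x^*)\rangle|\leq\Big(\frac{\sqrt\rho}{1-\sqrt\rho}+o_{\mathbb P}(1)\Big)\|r\|.$$
*If $r=0$, then $A\hat x=Ax^*$ with probability tending to one.*

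*(b) If $U$ has $d\leq\rho m$ orthonormal columns, then $SU$ has rank $d$ with probability tending to one, and*
$$v^\top(U^\top S^\top SU)^{-1}v\leq(1-\rho)^{-1}+o_{\mathbb P}(1).$$

The constant in (b) is the limit, as $m/n\to0$, of the rescaled first inverse moment in [11].

Theorem 3.1 also transfers Gaussian recovery bounds based on descent cones [4] to the SRHT. Under (2), $(2+\varepsilon)s\log(n/s)$ rows recover any fixed $s$-sparse vector by $\ell_1$ minimization. Likewise, $(3+\varepsilon)k(n_1+n_2-k)$ rows recover any fixed $n_1\times n_2$ matrix of rank $k$ by nuclear norm minimization.

**Remark 3.3 (The SRHT need not embed the cone).** A Gaussian sketch satisfies $\|Sx\|\geq(1-\sqrt\rho-o(1))\|x\|$ on all of $K$. The SRHT does not.

Take the Walsh–Hadamard matrix, $m=\sqrt n$, and a power of two $k\asymp m/\log^{3/2}n$. Since $m=o(k\log k\log(n/k))$, the kernel contains a $k$-sparse unit vector $w$ with probability tending to one [3]. Let $e=\mathbf 1/\sqrt n$ and $t=\log^{-1/8}n$, and let $K$ be generated by
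$$te+\{x:\|x\|\leq1,\ \|x\|_1\leq\sqrt k\}.$$
All generators have norm at least $t/2$, so $\delta(K)=O(k\log n/t^2)=o(m)$. Yet $te+w\in K$ has norm close to one, while $\|S(te+w)\|\to0$ in probability. Theorem 3.1 therefore cannot follow from a uniform embedding bound.

## 4 Dual certificates for SRHT matrices

To separate $\ker S$ from a convex set, one looks for a suitable vector $S^\top y$. The next theorem says that the row space of $S$ nearly reaches every convex target that a Gaussian row space reaches with room to spare. We allow an additional noise term
$$\zeta=\frac1{\sqrt m}\sum_{i\in I'}\epsilon_ih_i,$$
where $I'$ is an independent $m$-sample.

**Theorem 4.1 (Approximate certificates).** *Assume (2). Fix $\tau\geq0$, $0<\theta_0<\theta$ and $\sigma_3>\sigma:=\sqrt{\theta^2+\tau^2}$. Let $\mathcal Z\subset\mathbb R^n$ be nonempty, closed and convex, with $\mathbb E\operatorname{dist}(\sigma_3g,\mathcal Z)^2\leq\theta_0^2m$. Then*
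$$\min_{\|y\|\leq\theta\sqrt m}\operatorname{dist}(S^\top y+\tau\zeta,\mathcal Z)=o_{\mathbb P}(\sqrt m).$$

The vectors $S^\top y$ can have length of order $\sqrt n$, so an error $o(\sqrt m)$ requires control of even their rare large entries. The proof, in Appendix A.1, exchanges Gaussian columns for SRHT columns inside a free energy. This is Lindeberg's method, in the spirit of [5] and of the use of normal one-dimensional projections in [13]. Our columns are neither independent nor uniformly subgaussian. Their bulk behavior is described by the following lemma, proved in Appendix B.1.

**Lemma 4.2 (Uniform central limit theorem).** *Assume (2). Let $\mathcal I\subset[n]$ be uniform given its size, with $|\mathcal I|\leq3m$. For $y\in\mathbb R^{\mathcal I}$, put $Z_y(j)=m^{-1/2}\sum_{i\in\mathcal I}y_iH_{ij}$. For every fixed $\Lambda$,*
$$\sup_{\|y\|_4^4\leq\Lambda m}\Big|\frac1n\sum_{j=1}^ne^{\mathrm iZ_y(j)}-e^{-\|y\|^2/2m}\Big|\to0\quad\text{in probability}.\tag{7}$$

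By Remark 3.3, a small residual in a certificate is not automatically harmless. We remove it with fresh rows.

**Theorem 4.3 (Exact certificates).** *Let $K$ be as in Theorem 3.1 and fix $\varepsilon>0$. Let $I^+$ be the union of $I$ and an independent $\varepsilon m$-sample. Then $K\cap\ker S_{I^+}=\{0\}$ with probability tending to one. Further, for any unit vector $e$ determined by $(D,P,I)$, the quantity*
$$\sup_{x\in K\setminus\{0\}}\frac{\langle e,x\rangle}{\|S_{I^+}x\|}$$
*is bounded above in probability.*

Correcting a certificate with fresh batches is Gross's golfing scheme [9], which ordinarily costs a logarithm. In Appendix A.2 the old rows absorb the sampling noise of each new batch, so the batches can shrink geometrically. The key fact is that the projection onto any cone can be replaced, for this purpose, by an affine map.

## 5 Complexity Analysis

With the Walsh–Hadamard matrix, forming $SA$ takes $O(nd\log m)$ operations [11], compared with $O(ndm)$ for a Gaussian sketch. Theorem 3.1 shows that this saving costs asymptotically no extra rows, either for exact recovery or for the optimal-value bound of Corollary 3.2. The reduced problem has $(1+\varepsilon)\delta(K)$ rows, and a gradient of its objective costs $O(\delta(K)d)$. The general embedding bound of [14] prescribes order $\delta(K)\log^4n$ rows. That larger sketch provides a uniform embedding, which ours does not.

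## References

[1] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *STOC*, 2006.

[2] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

[4] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[5] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[6] D. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry. arXiv:0906.2530.

[7] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

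[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[11] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. arXiv:2002.00864.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[14] S. Oymak, B. Recht and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. *Inf. Inference*, 2018.

[15] S. Oymak and J. Tropp. Universality laws for randomized dimension reduction, with applications. arXiv:1511.09433.

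[16] M. Pilanci and M. Wainwright. Randomized sketches of convex programs with sharp guarantees. arXiv:1404.7203.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[18] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[20] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[21] Y. Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.

[22] *A projection criterion for Gaussian phase transitions in basis pursuit.* arXiv:2612.44452.

## A Proofs of the main results

### A.1 Proof of Theorem 4.1

We need three lemmas, proved in Appendix B.

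**Lemma A.1 (Gaussian domination).** *Let $v\in\mathbb R^N$ satisfy $\frac1N\sum_ce^{v_c^2/2\sigma^2}\leq\Lambda$, and let $v'$ be a uniformly random signed permutation of $v$. Then $\mathbb Ef(v')\leq\mathbb Ef(sg)$ for all convex $f$ in each of the following cases.*

*(a) $s=C\sigma\sqrt{\log(e\Lambda)}$, for an absolute constant $C$.*

*(b) $s>\sigma$ and $\Lambda$ are fixed, $N$ is large, and as $N\to\infty$ every weak limit point of the empirical law of $v$ is a centered Gaussian law of variance at most $\sigma^2$.*

**Lemma A.2 (Resampling and erasure).** *Let $X=\mathrm{Id}-\Pi_{\mathcal Z}$, $\gamma\sim\mathcal N(0,s^2\mathrm{Id})$ and $\ell_c=\mathbb E\,\partial_cX_c(\gamma)\in[0,1]$.*

*(a) If $\gamma'$ is obtained by resampling the coordinates in $Q$, then $\mathbb E\|X(\gamma)-X(\gamma')\|^2\leq2s^2\sum_{c\in Q}\ell_c$.*

*(b) For $p\in(0,1)$ and $k\geq0$,*
$$\mathbb E\max_{|Q|\leq k}\operatorname{dist}\big((1-p)\gamma_{Q^c}-X(\gamma),\mathcal Z\big)^2\leq Cs^2\Big(1+p\sum_c\ell_c+k\log\frac1p\Big).$$

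In the third lemma, $\langle\cdot\rangle$ denotes the average over a probability space of states $\omega$, and $\mathcal F(f)=-\log\langle e^{-f}\rangle$. The derivative of a convex function means its subgradient of least absolute value.

**Lemma A.3 (Exchanging one column).** *Fix $M$, $p\in(0,1/2)$ and $0<\sigma_1<\sigma_2$. For each $n$, let $\psi_\omega$ be convex functions with $\psi_\omega(0)=0$ and $|\psi_\omega'(t)|\leq M(1+|t|)$. Put*
$$\tilde\psi_\omega(t)=(1-p)\,\psi_\omega\Big(\frac t{1-p}\Big)+p\,\mathbb E\psi_\omega(\sigma_2\xi).$$
*Let $(U_\omega)$ and $(G_\omega)$ be centered processes with $\mathbb Ee^{U_\omega^2/2\sigma_1^2}\leq M$ and $\mathbb Ee^{G_\omega^2/2\sigma_1^2}\leq M$. Suppose that, for each $k$, the bounded Lipschitz distance between their $k$-dimensional marginals tends to zero uniformly in the states. Then, for every $\eta>0$ and all large $n$,*
$$\mathbb E\mathcal F(\psi(U))-\mathbb E\mathcal F(\tilde\psi(G))\leq\eta\min\Big\{\mathbb E\langle w\,\psi'(U)^2\rangle,\ \mathbb E\langle\tilde w\,\tilde\psi'(G)^2\rangle\Big\},$$
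*where $w=e^{-\psi(U)}/\langle e^{-\psi(U)}\rangle$ and $\tilde w=e^{-\tilde\psi(G)}/\langle e^{-\tilde\psi(G)}\rangle$.*

We now prove the theorem. It suffices to find $y$ of norm at most $(\theta+o(1))\sqrt m$, because the hypotheses survive a small decrease of $\theta$. Fix $\sigma<\sigma_1<\sigma_2<\sigma_3$. Let $\Lambda$ be large and $p$ small, both independent of $n$, and set
$$L=p^{-2},\qquad\beta=p^{-1/4}.$$
Constants $C$ in this proof do not depend on $n$, $\Lambda$ or $p$.

**Step 1: three groups of columns.** Let $\gamma\sim\mathcal N(0,\sigma_2^2(1-p)^{-2}\mathrm{Id})$, and write $X$ for $X(\gamma)$. The function $s\mapsto\mathbb E\operatorname{dist}(sg,\mathcal Z)^2$ is even, convex and nonnegative, with derivative $2s\,\mathbb E\operatorname{tr}\nabla X(sg)$. Comparison with its value at $\sigma_3$ gives
$$\mathbb E\|X\|^2\leq\theta_0^2m,\qquad\sum_c\ell_c\leq Cm.$$
Partition $[n]$ as follows.

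- $\mathsf A=\{c:|\mathbb EX_c|>1/p\}$. We put $u=\mathbb EX_{\mathsf A}$.
- $\mathsf F$ consists of the $\lceil pn\rceil$ indices outside $\mathsf A$ with the smallest values of $\ell_c+\mathbb EX_c^2$.
- $\mathsf N$ contains the remaining indices. Only these columns will be exchanged.

The Gaussian Poincaré inequality gives $\operatorname{Var}X_c\leq C$ and $\mathbb E(X_c-\mathbb EX_c)^4\leq C\operatorname{Var}X_c$. Hence
$$|\mathsf A|+\mathbb E\|X_{\mathsf A}-u\|^2\leq Cp^2m,\qquad\sum_{c\in\mathsf F}(\ell_c+\mathbb EX_c^2)\leq Cpm,\qquad\mathbb E\|X_{\mathsf A^c}\|_4^4\leq\frac{Cm}{p^2}.\tag{8}$$

**Step 2: admissible coefficients.** Put $\mathcal I=I\cup I'$, $I_0=I\setminus I'$ and $a=S_{I_0}u$. In $\mathbb R^{\mathcal I}$, define
$$y_0=\tau\epsilon_{I'}-a,\qquad V=\mathbb R^{I_0}\cap a^\perp,\qquad\theta_1^2=\theta^2-\|u\|^2/m.$$
Let $\mathcal B$ be the ball of radius $\theta_1\sqrt m$ about $y_0$ in $y_0+V$. Note that $y_0\perp V$.

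Since $\mathbb E\langle h_i,u\rangle^4\leq3\|u\|^4$, Chebyshev's inequality gives $\|a\|^2=\|u\|^2+o_{\mathbb P}(m)$. Also, $|I'|$ and $\dim V$ equal $m+o_{\mathbb P}(m)$. Outside an event of vanishing probability, every $y\in\mathcal B$ therefore satisfies
$$\|y\|^2\leq(\sigma^2+o(1))m,\qquad\|y_{I_0}\|^2\leq(\theta^2+o(1))m.$$
We have $S_{\mathcal I}^\top y=S^\top y_{I_0}+\tau\zeta$, so it suffices to search in $\mathcal B$.

Let $\mathcal Y$ be the convex set of $y\in\mathcal B$ for which $z=S_{\mathcal I}^\top y$ satisfies
$$\|y\|_4^4\leq\Lambda m,\qquad\frac1n\sum_{c\notin\mathsf A}e^{z_c^2/2\sigma_1^2}\leq\Lambda,\qquad\|z_{\mathsf A}+u\|^2\leq\Lambda p^2m.\tag{9}$$
Let $\mathcal H$ be generated by $I,I',\epsilon$ and the columns of $HDP$ in $\mathsf A$. The set $\mathcal Y$ is determined by $\mathcal H$, since the middle condition ignores the order and signs of the other columns.

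We claim that a uniform point $y=y_0+y'$ on the relative boundary of $\mathcal B$ violates (9) with probability at most $C/\Lambda+o(1)$. The first condition follows from Markov's inequality, because each of $\tau\epsilon_{I'}$, $a$ and $y'$ has expected fourth power of its $\ell_4$ norm at most $Cm$.

For the other two, condition on $D,P$, and assume $\max_i|\langle h_i,u\rangle|\leq C\sqrt{m\log n}$, which holds with probability tending to one. Then $(S_{\mathcal I}^\top y_0)_c$ is the sum over $i\in[n]$ of the independent variables
$$h_{ic}\Big(\frac{\tau\epsilon_i}{\sqrt m}\mathbf 1_{i\in I'}-\frac{\langle h_i,u\rangle}m\mathbf 1_{i\in I_0}\Big).$$
They are bounded by $C\sqrt{\log n/m}$. Their means sum to $-(1-m/n)u_c$, and their second moments sum to at most $\tau^2+\|u\|^2/m$. Given $y_0$ and the rows, the contribution of $y'$ is centered and subgaussian with variance proxy $\theta_1^2+o(1)$.

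It follows that $\mathbb E\|z_{\mathsf A}+u\|^2\leq Cp^2m$. For $c\notin\mathsf A$ we have $u_c=0$, and Bernstein's bound on the moment generating function gives
$$\mathbb P(|z_c|>t)\leq2e^{-t^2/(2\sigma^2+o(1))}\qquad\text{for }t\leq2\sigma_1\sqrt{\log n}.$$
With probability tending to one, no such $|z_c|$ exceeds $2\sigma_1\sqrt{\log n}$. Restricted to that range, $e^{z_c^2/2\sigma_1^2}$ has expectation at most $C$. Markov's inequality proves the claim.

Consequently, with probability at least $1-C/\Lambda-o(1)$, at least half of the diameters of $\mathcal B$ lie in $\mathcal Y$. From now on we condition on $\mathcal H$, assuming this event, the norm bounds above, and the convergence in Lemma 4.2.

**Step 3: an energy with controlled slopes.** Put $\phi(x,t)=xt$ if $|x|\leq L$, and $\phi(x,t)=(xt-x^2/L)_+$ otherwise. For $z$ supported on $\mathsf A^c$, define
$$\mathcal E(z)=\sup_{\|x\|\leq\sqrt m}\Big\{\sum_{c\notin\mathsf A}\phi(x_c,z_c)-\langle x,u\rangle-\sup_{v\in\mathcal Z}\langle x,v\rangle\Big\}.$$
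This function is nonnegative, convex and $\sqrt m$-Lipschitz. Its slope in coordinate $c$ is at most $L(1+|z_c|)$ in absolute value. Moreover,
$$\sqrt m\operatorname{dist}(z-u,\mathcal Z)-\frac mL\ \leq\ \mathcal E(z)\ \leq\ \sqrt m\max_{Q\subset\mathsf A^c,\ |Q|\leq m/L^2}\operatorname{dist}(z_{Q^c}-u,\mathcal Z).\tag{10}$$
The lower bound uses $\phi(x,t)\geq xt-x^2/L$. For the upper bound, take $Q=\{c\notin\mathsf A:|x_c|>L,\ x_cz_c<0\}$.

For $\mathsf U\subset\mathsf N$ and $z\in\mathbb R^{\mathsf N}$, form a random vector $\tilde z$ with independent coordinates:

- on $\mathsf N\setminus\mathsf U$, set $\tilde z_c=z_c$;
- on $\mathsf U$, set $\tilde z_c=z_c/(1-p)$ with probability $1-p$, and $\tilde z_c=\sigma_2\xi_c$ otherwise;
- on $\mathsf F$, set $\tilde z_c=\sigma_2\xi_c$.

The function $\mathcal E_{\mathsf U}(z)=\mathbb E\,\mathcal E(\tilde z)$ is convex and $2\sqrt m$-Lipschitz.

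Let $W_{\mathsf U}$ be the $\mathcal I\times\mathsf N$ matrix whose columns in $\mathsf U$ have independent $\mathcal N(0,1/m)$ entries, and whose other columns are those of $S_{\mathcal I}$. With $\mu$ the uniform probability measure on $\mathcal Y$, define the free energy
$$\Phi_{\mathsf U}=-\log\int e^{-\beta\mathcal E_{\mathsf U}(W_{\mathsf U}^\top y)}\,d\mu(y).$$

**Step 4: the Gaussian endpoint.** We show that
$$\mathbb E\Phi_{\mathsf N}\leq Cm\log\beta.\tag{11}$$
Fix $s\leq\sigma_1$ and let $g\in\mathbb R^{\mathsf N}$. Couple $\gamma$ and $g$ as jointly Gaussian vectors, independently across coordinates, so that $\mathbb E[\gamma\mid g]=sg/(1-p)^2$. This is possible for small $p$. The map $x=x(g)=\mathbb E[X\mid g]$ is $C$-Lipschitz. We claim that
$$\mathbb E\|x_{\mathsf N}\|^2\leq\theta_0^2m-\|u\|^2,\qquad\mathbb E\,\mathcal E_{\mathsf N}(sg-x_{\mathsf N})\leq C\sqrt p\,m.\tag{12}$$
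The first bound is Jensen's inequality.

For the second, let $R\subset\mathsf N$ be the random set of coordinates replaced by noise. Obtain $\gamma'$ from $\gamma$ by putting $\sigma_2\xi_c/(1-p)$ on $R\cup\mathsf F\cup\mathsf A$. The function
$$\Psi(z,x)=\max_{|Q|\leq m/L^2}\operatorname{dist}(z_{Q^c}-x,\mathcal Z)$$
is jointly convex. Lemma A.2(b) applied to $\gamma'$, followed by Lemma A.2(a) and (8), gives
$$\mathbb E\,\Psi\big((1-p)\gamma',X(\gamma)\big)\leq C\sqrt{pm}.$$
Given $(g,R,\xi_{R\cup\mathsf F})$, the two arguments have conditional means $\widetilde{sg}$ and $x$. Hence $\mathbb E\Psi(\widetilde{sg},x)\leq C\sqrt{pm}$.

For $Q\subset\mathsf A^c$, the vectors $(\widetilde{sg-x_{\mathsf N}})_{Q^c}-u$ and $(\widetilde{sg})_{Q^c}-x$ differ by
$$(x_{\mathsf A}-u)+x_{\mathsf F\cup R\cup Q}-\frac p{1-p}\,x_{\mathsf N\setminus(R\cup Q)}.$$
By (8) and $\|x_Q\|^2\leq|Q|^{1/2}\|x_{\mathsf A^c}\|_4^2$, the largest norm of this difference over $|Q|\leq m/L^2$ has expectation at most $C\sqrt{pm}$. Now (10) proves (12).

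Write $W=W_{\mathsf N}$. Since $y_0\perp V$, the vector $W^\top y_0$ is independent of the restriction of $W^\top$ to $V$. Condition on it, and apply (4) to the target
$$\{z:\mathcal E_{\mathsf N}(W^\top y_0+z)\leq m/\beta\}.$$
The vector $W^\top y_0+\theta_1g$ is isotropic Gaussian with variance at most $\sigma_1^2$. By (12), Markov's inequality and concentration, the distance of $\theta_1g$ from the target is at most $(\theta_0^2m-\|u\|^2)^{1/2}+o(\sqrt m)$, except with probability $Cp^{1/4}+o(1)$. This is smaller than $\theta_1\|g'\|=(\theta_1+o_{\mathbb P}(1))\sqrt m$. So with probability at least $4/5$, some $\hat y\in\mathcal B$ satisfies $\beta\mathcal E_{\mathsf N}(W^\top\hat y)\leq m$.

Also, (12) and the Lipschitz bound give $\mathbb E\mathcal E_{\mathsf N}(W^\top y)\leq Cm$ for each fixed $y\in\mathcal B$. With probability at least $4/5$, half of $\mathcal B$ therefore has energy at most $Cm$. Contract this half toward $\hat y$ by the factor $1/\beta$. By convexity, with probability at least $3/5$ the set
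$$\mathcal L=\{y\in\mathcal B:\beta\mathcal E_{\mathsf N}(W^\top y)\leq Cm\}$$
occupies a fraction at least $\frac12\beta^{-\dim V}$ of $\mathcal B$.

The law of $\mathcal L-y_0$ is invariant under rotations of $V$, even conditionally on this volume bound. By Step 2, the expected fraction of $\mathcal L$ inside $\mathcal Y$ is then at least $1/2$. That fraction exceeds $1/4$ with conditional probability at least $1/3$. Thus $\Phi_{\mathsf N}\leq Cm\log\beta$ with probability at least $1/5$. Since $\Phi_{\mathsf N}$ is a $C\beta\sqrt m$-Lipschitz function of $\sqrt mW$, Gaussian concentration gives (11).

**Step 5: exchanging the columns.** Remove the elements of $\mathsf U$ one at a time in uniformly random order, starting from $\mathsf U=\mathsf N$. At each stage, let the *pool* $O$ index the columns of $H$ not assigned to $\mathsf A\cup(\mathsf N\setminus\mathsf U)$. It is a uniform subset, of size at least $pn$, of the columns not assigned to $\mathsf A$.

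Call $O$ *regular* if the error in (7), with the average taken over $O$, is at most $\varepsilon_n$ for all $\|y\|_4^4\leq m/\varepsilon_n$. If $\varepsilon_n\to0$ slowly enough, each pool is regular with probability at least $1-n^{-2}$. Indeed,
$$\frac1{|O|}\sum_{j\in O}Z_y(j)^2\leq\frac{\|y\|^2}{pm},$$
so any fixed tolerance requires a net of only $e^{O(m)}$ vectors $y$. For each of them, Hoeffding's inequality bounds the probability of a deviation from the full average by $e^{-\Omega(n)}$. A union bound, $m=o(n)$ and Lemma 4.2 prove the assertion.

Suppose $c$ is the next index removed. Condition on $\mathsf U$, on $c$, on the assignments already made, and on the other Gaussian columns. Apply Lemma A.3 with the following choices.

- The states are $y\in\mathcal Y$.
- Let $e_y(t)$ be $\beta\mathcal E_{\mathsf U\setminus\{c\}}$ evaluated at $W_{\mathsf U}^\top y$ with coordinate $c$ replaced by $t$. Put $\psi_y(t)=e_y(t)-e_y(0)$.
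- The state measure is proportional to $e^{-e_y(0)}d\mu(y)$.
- $U_y$ and $G_y$ are the inner products of $y$ with the SRHT column and the Gaussian column.

The SRHT column is a uniform member of the pool with a random sign. The exponential moment hypothesis follows from (9) and $\|y\|^2\leq(\sigma^2+o(1))m$. For a regular pool, the hypothesis on marginals follows from Lévy's continuity theorem, applied to linear combinations of points of $\mathcal Y$. The lemma holds for arbitrary sequences, so it is uniform over our conditioning.

By the definition of $\tilde z$, the left side in Lemma A.3 is exactly the conditional mean of $\Phi_{\mathsf U\setminus\{c\}}-\Phi_{\mathsf U}$. The two terms on the right are Gibbs averages of the squared $c$-th partial derivative of the energy, after and before the exchange. For either energy, the squared partial derivatives sum to at most $4\beta^2m$.

If $|\mathsf U|=j$, then $c$ is uniform among the $j$ Gaussian columns before the exchange. It is also uniform among the $|\mathsf N|-j+1$ SRHT columns after it. For an irregular pool, Jensen's inequality bounds the conditional increment by $O(1)$. The expected increment is therefore at most
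$$\frac{4\eta\beta^2m}{\max\{j,|\mathsf N|-j+1\}}+O(n^{-2}).$$
Take $\eta=\beta^{-2}$ and sum over $j$. Together with (11), this gives $\mathbb E\Phi_\emptyset\leq Cm\log\beta$.

**Step 6: the reserved columns.** Let $y$ minimize $\mathcal E_\emptyset(W_\emptyset^\top y)$ over $\mathcal Y$, and put $z=S_{\mathcal I}^\top y$. The expected minimum is at most $Cm\log\beta/\beta$.

The choice of $y$ does not involve the order or signs of the columns in $\mathsf F$. Conditionally on the other columns, $z_{\mathsf F}$ is thus a uniformly random signed permutation of a fixed vector. If the final pool is regular, (9) and Lemma A.1(b), with $s=\sigma_2$, show that the conditional mean of $\mathcal E(z_{\mathsf A^c})$ is at most $\mathcal E_\emptyset(z_{\mathsf N})$.

Combine this with Markov's inequality, the lower bound in (10), and the last condition in (9). With probability at least $1-C/\Lambda-o(1)$,
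$$\operatorname{dist}(z,\mathcal Z)\leq C\Lambda p^{1/5}\sqrt m.$$
Choosing $\Lambda$ large and then $p$ small completes the proof. ∎

### A.2 Proof of Theorem 4.3

Write
$$\|r\|_{(q)}=\Big(\frac1n\sum_i|\langle h_i,r\rangle|^q\Big)^{1/q},\qquad\|r\|_{(\infty)}=\max_i|\langle h_i,r\rangle|,$$
so that $\|r\|_{(2)}=\|r\|$. The following lemma is proved in Appendix B.5.

**Lemma A.4.** *Let $J$ be deterministic and symmetric, with $0\preceq J\preceq\mathrm{Id}$ and $\delta=\operatorname{tr}J\leq m$. With probability at least $1-1/n$, for every $l\in[n]$ we can write*
$$\Big(J-\frac\delta n\mathrm{Id}\Big)h_l=f_l+e_l,\qquad\|f_l\|_{(4)}\leq C\sqrt m,\qquad\|e_l\|\leq C\log n.$$

Let $p_{\min}=\sqrt{\log n/m}$, and let $p_*$ be a small absolute constant. In Steps 1 and 2, $p\in[p_{\min},p_*]$.

**Step 1: one batch flattens any residual.** Define the sublinear function
$$\mathcal M(v)=\inf\{p^6\|r\|_{(\infty)}+\|e\|:\ v\in K^\circ+r+e\}.$$
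Truncating the coefficients $\langle h_i,v\rangle$ at level $p^{-3}\|v\|_{(4)}$ shows that $\mathcal M(v)\leq\min\{\|v\|,2p^3\|v\|_{(4)}\}$.

We claim that the following holds with probability at least $1-3p$ over $D,P$. For every unit vector $r$ and a fresh $pm$-sample $I_1$, there is a vector $y$, depending on $I_1$, with
$$\mathbb E_{I_1}\|y\|\leq p^{-1/2},\qquad\mathbb E_{I_1}\mathcal M(r-S_{I_1}^\top y)\leq1/8.\tag{13}$$

First we linearize the cone. Put $\bar x=\mathbb E\Pi_Kg$ and $J=\mathbb E\nabla\Pi_K(g)$. Then $0\preceq J\preceq\mathrm{Id}$ and $\operatorname{tr}J=\delta:=\delta(K)$. The Hermite expansion of the projection is
$$\Pi_Kg=\bar x+Jg+\sum_{k\geq2}X_k(g).$$
Apply the Ornstein–Uhlenbeck operator with correlation $p$ to the $K^\circ$-valued function $g-\Pi_Kg$, and divide by $p$. The result,
$$(\mathrm{Id}-J)g-\bar x/p-\sum_{k\geq2}p^{k-1}X_k(g),$$
still lies in $K^\circ$. So the convex 1-Lipschitz function $\mathcal D(v)=\operatorname{dist}((\mathrm{Id}-J)v-\bar x/p,K^\circ)$ satisfies $\mathbb E\mathcal D(g)^2\leq p^2m$.

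For $a\in\mathbb R^n\setminus\{0\}$, let $v_a=\sum_i\epsilon_ia_ih_i/\|a\|$. The average $\frac1n\sum_ce^{(v_a)_c^2/4}$ does not depend on $D,P$, and its mean over $\epsilon$ is at most $\sqrt2$. Lemma A.1(a) provides $s=s(a,\epsilon)\geq1$ with $\mathbb E_\epsilon s^2\leq C$ and
$$\mathbb E_{D,P}f(v_a/s)\leq\mathbb Ef(g)\quad\text{for all convex }f.\tag{14}$$
Set $\Theta(a)=\mathbb E_\epsilon[s\,\mathcal D(v_a/s)]/\mathbb E_\epsilon s$ and $\Theta(0)=0$. Jensen's inequality, (14) and (3) give $\mathbb E_{D,P}e^{\Theta(a)^2/8}\leq2e^{p^2m}$.

Put $q=pm/n$. Let $\nu$ be the product law under which $a_i=2^j$ with probability $q4^{-j}$ for each $2^j>1/p$, and $a_i=0$ otherwise. With probability at least $1-3p$, the conclusion of Lemma A.4 holds, and
$$\|\bar x\|_{(4)}\leq\frac{\sqrt m}p,\qquad\int e^{\Theta^2/8}\,d\nu\leq\frac2p\,e^{p^2m}.\tag{15}$$
Here we used Markov's inequality and $\mathbb E\|\bar x\|_{(4)}^4\leq3m^2$. Fix such $D,P$, and decompose
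$$\Big(1-\frac\delta n\Big)v_a=s\Big[(\mathrm{Id}-J)\frac{v_a}s-\frac{\bar x}p\Big]+\frac{s\bar x}p+\Big(J-\frac\delta n\mathrm{Id}\Big)v_a.$$
By Lemma A.4 and Khintchine's inequality, the last term is the sum of a vector with expected $\|\cdot\|_{(4)}$ norm at most $C\sqrt m$ and a vector with expected Euclidean norm at most $C\log n$. Therefore
$$\mathbb E_\epsilon\mathcal M(v_a)\leq C\big(\Theta(a)+p\sqrt m+\log n\big).\tag{16}$$

Now let $r$ be a unit vector. Put $\alpha_i=\langle h_i,r\rangle$ when this exceeds $1/p$ in absolute value, and $\alpha_i=0$ otherwise. Let $\bar\alpha_i$ be $|\alpha_i|$ rounded up to a power of two, with zero left unchanged. Then $\sum_i\bar\alpha_i^2\leq4n$. Choose $y_i=\alpha_i/(p\sqrt m)$ for $i\in I_1$, so that $\mathbb E\|y\|^2\leq1/p$.

The random vector $a=\bar\alpha_{I_1}$ satisfies $\mathbb E\|a\|^2\leq4pm$. The relative entropy of its law with respect to $\nu$ is at most
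$$q\sum_{\bar\alpha_i\neq0}\log\bar\alpha_i^2+2nqp^2\leq10p^2m,$$
because $\log t^2\leq2pt^2$ for $t\geq1/p$. The Donsker–Varadhan inequality and (15) give $\mathbb E\Theta(a)^2\leq C(p^2m+\log n)$.

The discarded small coefficients contribute at most $p^5$ to $\mathcal M$. By (5), (16) and Cauchy–Schwarz,
$$\mathbb E\mathcal M(r-S_{I_1}^\top y)\leq p^5+\frac2{pm}\mathbb E\big[\|a\|\mathcal M(v_a)\big]\leq C\sqrt p+\frac{C\log n}{\sqrt{pm}}.$$
The last term is at most $C(\log^3n/m)^{1/4}$, which tends to zero. This proves (13).

**Step 2: a supermartingale.** For $Q\subset[n]$ and $\lambda>0$, define
$$\mathcal N_{Q,\lambda}(v)=\inf\Big\{\|y\|+\frac{\|e\|}\lambda:\ v\in K^\circ+S_Q^\top y+e\Big\},\qquad\omega_{Q,\lambda}=\frac{\mathbb E_{I',\epsilon}\,\mathcal N_{Q,\lambda}(\zeta)}{\sqrt m}.$$
The function $\mathcal N_{Q,\lambda}$ is sublinear, and for $x\in K$,
$$\langle v,x\rangle\leq\mathcal N_{Q,\lambda}(v)\max\{\|S_Qx\|,\lambda\|x\|\}.\tag{17}$$

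Suppose that (13) holds, that $\lambda$ is small, that $p\geq\lambda^{1/16}$, and that $\omega:=\omega_{Q,\lambda}\leq\lambda^{-1/2}$. Let $I_1,I_2$ be fresh $pm$-samples, and put $\mathcal N^+=\mathcal N_{Q\cup I_1\cup I_2,\lambda/2}$. We show that
$$\mathbb E\,\mathcal N^+(v)\leq\mathcal N_{Q,\lambda}(v)\qquad\text{for every }v.\tag{18}$$
Thus the price of the residual can be doubled at no expected cost.

Approximate a vector $r$ by $\frac1{pm}\sum_{i\in I_2}\langle h_i,r\rangle h_i$. By (5) and $\mathcal N^+\leq2\mathcal N_{Q,\lambda}$,
$$\mathbb E_{I_2}\mathcal N^+(r)\leq\Big(p^{-1/2}+\frac{4\omega}p\Big)\|r\|_{(\infty)}\leq\frac{2p^6}\lambda\|r\|_{(\infty)}.$$
Hence $\mathbb E_{I_2}\mathcal N^+\leq2\mathcal M/\lambda$. Then (13) gives, for every $e$,
$$\mathbb E\mathcal N^+(e)\leq\Big(p^{-1/2}+\frac1{4\lambda}\Big)\|e\|\leq\frac{\|e\|}\lambda.$$
Apply this to the residual $e$ in any representation of $v$ to obtain (18).

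**Step 3: iteration.** Fix a small $\lambda_0$, and set
$$\lambda_k=2^{-k}\lambda_0,\qquad p_k=\max\{\lambda_k^{1/16},p_{\min}\},\qquad k_*=\lceil3\log_2n\rceil.$$
By (2), $\sum_{k<k_*}p_k\leq C\lambda_0^{1/16}+o(1)$. Start from $Q_0=I$, and obtain $Q_{k+1}$ by adding two fresh $p_km$-samples to $Q_k$. For small $\lambda_0$, we can arrange that $Q_{k_*}\subset I^+$. Statement (13) holds for all the $p_k$, except with probability $C\lambda_0^{1/16}+o(1)$. Write $\mathcal N_k$ and $\omega_k$ for the quantities at $(Q_k,\lambda_k)$.

To start the iteration, choose $\theta$ with $\rho(1+\theta^2)<\theta^2$. Theorem 4.1, with $\mathcal Z=K^\circ$ and $\tau=1$, gives $\mathcal N_0(\zeta)\leq(\theta+o_{\mathbb P}(1))\sqrt m$. Also $\mathcal N_0(\zeta)\leq\|\Pi_K\zeta\|/\lambda_0$, and (14) gives $\mathbb E\|\Pi_K\zeta\|^2\leq Cm$. By uniform integrability, $\mathbb E\omega_0\leq\theta+o(1)$.

Stop the process if $\omega_k>\lambda_0^{-1/2}$. Given $D,P$ satisfying (13) for all $p_k$, inequality (18) makes the stopped processes $\omega_k$ and $\mathcal N_k(v)$ nonnegative supermartingales. By the maximal inequality, stopping has probability at most $(\theta+o(1))\lambda_0^{1/2}$.

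Let $\mathbf e_c$ denote the coordinate vectors. Since $\mathcal N_0(v)\leq\|v\|/\lambda_0$, Markov's inequality shows that, with probability at least $1-C\lambda_0^{1/16}-o(1)$,
$$\sum_{c,\pm}\mathcal N_{k_*}(\pm\mathbf e_c)\leq n^2,\qquad\mathcal N_{k_*}(e)\leq\lambda_0^{-2}.$$
For $x\in K$, (17) then gives
$$\|x\|\leq\|x\|_1\leq n^2\max\{\|S_{I^+}x\|,n^{-3}\|x\|\}.$$
This forces $\|S_{I^+}x\|\geq n^{-2}\|x\|$. A second use of (17) gives $\langle e,x\rangle\leq\lambda_0^{-2}\|S_{I^+}x\|$. Since $\lambda_0$ can be arbitrarily small, both conclusions follow. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Put $m'=m/(1+\varepsilon)$, where $\rho(1+\varepsilon)<1$. We may realize inside $I$ the union of an $m'$-sample and an independent $\varepsilon m'$-sample. Theorem 4.3, with $m'$ in place of $m$, proves the first assertion.

For $x\in K$ we have $\langle g,x\rangle\leq\|\Pi_Kg\|\|x\|$, so $\Gamma_m(T)\geq1-\sqrt\rho$. Passing to a subsequence, assume $\Gamma_m(T)\to\Gamma$, and fix $\kappa>1/\Gamma$. Let
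$$\mathcal Z=\{z:\langle z,x\rangle\leq-\sqrt m\text{ for all }x\in T\}.$$
The infimum defining $\Gamma_m(T)$ has bounded second moment, so it exceeds $1/\kappa$ with probability bounded away from zero. On this event, the minimax theorem gives
$$\max_{\|v\|\leq\kappa\sqrt m}\ \inf_{x\in T}\langle v-\kappa g,x\rangle=\kappa\inf_{x\in T}\big(\sqrt m\|x\|-\langle g,x\rangle\big)\geq\sqrt m.$$
That is, $\operatorname{dist}(\kappa g,\mathcal Z)\leq\kappa\sqrt m$. By concentration, the $L^2$ norm of this distance is at most $\kappa\sqrt m+O(1)$. Since $\mathcal Z+K^\circ\subset\mathcal Z$, for every $t>0$,
$$\big(\mathbb E\operatorname{dist}((\kappa+t)g,\mathcal Z)^2\big)^{1/2}\leq(\kappa+t\sqrt\rho+o(1))\sqrt m.$$

Choose $\kappa+t\sqrt\rho<\theta_0<\theta<\kappa+t$, and then take $\varepsilon$ small. Theorem 4.1 applies with $\tau=0$ and $\sigma_3=\kappa+t$ to the SRHT $S'$ of size $m'$. It yields $S'^\top y=z+e$, with $z\in\mathcal Z$, $\|y\|\leq\theta\sqrt{m'}$ and $\|e\|=o_{\mathbb P}(\sqrt m)$.

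Use Theorem 4.3 and $\sqrt{m'}\|S'x\|\leq\sqrt m\|Sx\|$. Simultaneously for all $x\in T$,
$$\sqrt m\leq-\langle z,x\rangle\leq\|y\|\|S'x\|+\langle e,x\rangle\leq(\theta+o_{\mathbb P}(1))\sqrt m\,\|Sx\|.$$
Let $t\downarrow0$ and $\kappa\downarrow1/\Gamma$. ∎

*Proof of Corollary 3.2.* In (a), the case $r=0$ is the first assertion of Theorem 3.1. Otherwise normalize $\|r\|=1$.

Optimality of $x^*$ gives $\langle r,k\rangle\geq0$ for $k\in K$. Hence $\|tr+k\|^2\geq t^2+\|k\|^2$ for $t\geq0$. It follows that the cone $K+\mathbb R_+r$ is closed and has statistical dimension at most $\delta(K)+1$. For $T=r+K$,
$$\|r+k\|-\frac{\langle g,r+k\rangle}{\sqrt m}\geq\sqrt{1+\|k\|^2}-\|k\|\frac{\|\Pi_Kg\|}{\sqrt m}-\frac{|\langle g,r\rangle|}{\sqrt m}.$$
Minimizing over $\|k\|$ gives $\Gamma_m(T)\geq\sqrt{1-\rho}-o(1)$, which proves the first bound.

Chebyshev's inequality gives $\|Sr\|^2=1+o_{\mathbb P}(1)$. By optimality of $\hat x$,
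$$\|SA(\hat x-x^*)\|^2\leq\|Sr\|^2-\|S(A\hat x-b)\|^2\leq\rho+o_{\mathbb P}(1).$$
Apply Theorem 3.1 to the sets $\{k\in K:\langle v,k\rangle=\pm1\}$, rescaled when nonempty. This gives $(1-\sqrt\rho-o_{\mathbb P}(1))|\langle v,k\rangle|\leq\|Sk\|$ on $K$, and the second bound follows.

For (b), the rank statement is Theorem 3.1 for the range of $U$. Then apply the first bound of (a) with $A=U$, $b=0$ and $\mathcal C=\{w:\langle v,w\rangle=1\}$. The sketched minimum equals $1/v^\top(U^\top S^\top SU)^{-1}v$. ∎

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma 4.2

Condition on $k=|\mathcal I|$, and list the sampled rows of $H$ in random order as $\chi_1,\dots,\chi_k$. They are orthonormal for the average $\operatorname{av}$ over $[n]$. Both terms in (7) are Lipschitz in $y/\sqrt m$. Zeroing the entries larger than $M$ moves $y/\sqrt m$ by at most $\sqrt\Lambda/M$. It therefore suffices to treat $\|y\|_\infty\leq M$ for fixed $M$.

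Put $t_l=y_l/\sqrt m$ and $f_Q=\exp(\mathrm i\sum_{l\notin Q}t_l\chi_l)$. We first show that
$$\Delta:=\sup_{y,Q}\frac1{\sqrt m}\sum_{l\in Q}|\operatorname{av}(\chi_lf_Q)|\to0\quad\text{in probability}.$$
Fix $\eta>0$, $y$ and $Q$, and condition on the rows outside $Q$. By Parseval's identity, at most $m/\eta^2$ rows $\chi$ of $H$ satisfy $|\operatorname{av}(\chi f_Q)|\geq\eta/\sqrt m$. The probability that at least $\eta^2m$ rows in $Q$ are of this type is at most
$$2^k\Big(\frac m{\eta^2(n-k)}\Big)^{\eta^2m}.$$
This is eventually smaller than $e^{-Cm}$ for every $C$. Outside this event, Bessel's inequality bounds the normalized sum by $4\eta$.

Take a union bound over $Q$ and a grid of mesh $\eta$ in $[-M,M]^k$. Moving $y$ to the grid changes the normalized sum by at most $3\eta$, again by Bessel's inequality. Hence $\Delta\to0$.

Next let $b_l(Q)=\operatorname{av}(\chi_lf_{Q\cup\{l\}})$. Since $\chi_l^2=1$, for $l\notin Q$ we have
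$$b_l(Q)=\cos t_l\,\operatorname{av}(\chi_lf_Q)-\mathrm i\sin t_l\,\operatorname{av}f_Q.\tag{19}$$
Bessel's inequality gives
$$\sum_{l\notin Q}|b_l(Q)-b_l(\emptyset)|^2\leq C\operatorname{av}|f_Q-f_\emptyset|^2\leq C|Q|/m.$$
Let $Q$ contain each index independently with probability $q\leq1/2$. The value $b_l(Q)$ does not depend on whether $l\in Q$. Therefore
$$\sum_l|b_l(\emptyset)|\leq\frac1{1-q}\mathbb E_Q\sum_{l\notin Q}|b_l(Q)-b_l(\emptyset)|+\frac1q\mathbb E_Q\sum_{l\in Q}|b_l(Q)|\leq\sqrt m\Big(C\sqrt q+\frac\Delta q\Big).$$
So the left side is $o_{\mathbb P}(\sqrt m)$, uniformly in $y$.

Apply (19) with $Q=\emptyset$ to the vector $sy$, for $s\in[0,1]$. Multiply by $t_l/\cos(st_l)$ and sum over $l$. For $\varphi(s)=\operatorname{av}e^{\mathrm isZ_y}$, this gives Stein's equation
$$\varphi'(s)=-s\frac{\|y\|^2}m\varphi(s)+o_{\mathbb P}(1),$$
uniformly in $s$ and $y$. Integration from $\varphi(0)=1$ proves (7). ∎

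### B.2 Proof of Lemma A.1

Let $v^*$ denote the decreasing rearrangement of $|v|$. It suffices to prove
$$\sum_{i\leq k}v_i^*\leq s\,\mathbb E\sum_{i\leq k}g_i^*\qquad\text{for all }k.\tag{20}$$
Indeed, (20) places $v$ in the convex hull of the signed permutations of $s\,\mathbb Eg^*$. Since $g$ is distributed as an independent random signed permutation of $g^*$, two applications of Jensen's inequality give the conclusion.

Jensen's inequality for $v$, and a partition of the coordinates of $g$ into $k$ blocks, give
$$\frac1k\sum_{i\leq k}v_i^*\leq\sigma\sqrt{2\log\frac{\Lambda N}k},\qquad\frac1k\,\mathbb E\sum_{i\leq k}g_i^*\geq\mathbb E\max_{i\leq\lfloor N/k\rfloor}|g_i|.$$
The last expectation is at least $c\sqrt{\log(eN/k)}$, which proves (a).

It is also asymptotic to $\sqrt{2\log(N/k)}$ as $N/k\to\infty$. In case (b), this proves (20) for $k\leq\kappa N$, with $\kappa$ a small constant. For larger $k$, the exponential moment bound upgrades weak convergence to $W_1$ convergence. The sums in (20), divided by $N$, are 1-Lipschitz in $W_1$. So (20) follows for large $N$ from $s>\sigma$. ∎

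### B.3 Proof of Lemma A.2

Gaussian integration by parts gives
$$\mathbb E\|X(\gamma)-X(\gamma')\|^2\leq\mathbb E\langle X(\gamma)-X(\gamma'),\gamma-\gamma'\rangle=2s^2\sum_{c\in Q}\ell_c,$$
which is (a).

For (b), put $d_Q=\operatorname{dist}(\gamma_{Q^c}-X(\gamma),\mathcal Z)$. By convexity, $\gamma_{Q^c}-\mathbb E[X(\gamma)\mid\gamma_{Q^c}]$ lies in $\mathcal Z$. Hence
$$d_Q\leq\|X(\gamma)-\mathbb E[X(\gamma)\mid\gamma_{Q^c}]\|.$$
The right side is 2-Lipschitz in $\gamma$, and by (a) its second moment is at most $s^2\sum_{c\in Q}\ell_c$. Let $R$ contain each index independently with probability $p$. Then (3) gives
$$\mathbb E_\gamma\mathbb E_R\,e^{d_R^2/32s^2}\leq2e^{p\sum_c\ell_c}.$$
For any $Q$, restrict to the event $R\supset Q$ and apply Jensen's inequality:
$$\mathbb E_R\,e^{d_R^2/32s^2}\geq p^{|Q|}\exp\Big(\frac{\operatorname{dist}((1-p)\gamma_{Q^c}-X(\gamma),\mathcal Z)^2}{32s^2}\Big).$$
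Take logarithms, maximize over $|Q|\leq k$, and average over $\gamma$. ∎

### B.4 Proof of Lemma A.3

Constants here may depend on $M,p,\sigma_1,\sigma_2$. Write $\psi_\omega(t)=x_\omega t+R_\omega(t)$, where $x_\omega=\psi_\omega'(0)$. Put
$$b_\omega=\mathbb ER_\omega(\sigma_2\xi),\qquad s=\langle x^2+b\rangle.$$
Then $|x_\omega|$ and $b_\omega$ are at most $C$, and we may assume $s>0$. The point is to obtain an error $o(s)$, however small $s$ is.

Fix $\sigma'\in(\sigma_1,\sigma_2)$ and let $E(t)=e^{t^2/2\sigma'^2}$. Monotonicity of $R_\omega$ on each half-line gives $R_\omega(t)\,\mathbb P(\sigma_2\xi\geq|t|)\leq b_\omega$. Consequently,
$$R_\omega\leq Cb_\omega E,\qquad0\leq e^{-\psi_\omega}-1+\psi_\omega\leq C(x_\omega^2+b_\omega)E.$$
By convexity, $|\psi_\omega'-x_\omega|\leq C_Tb_\omega$ on $[-T,T]$.

Consider the three functions
$$\frac{\psi_\omega}{\sqrt s},\qquad\frac{e^{-\psi_\omega}-1+\psi_\omega}s,\qquad\frac{R_\omega}s.$$
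Each is bounded in absolute value by $a_\omega E$ and is $C_Ta_\omega$-Lipschitz on $[-T,T]$, for weights satisfying $\langle a\rangle\leq C$. For $V\in\{U,G\}$, evaluate them at $V_\omega$ and average over $\omega$. Call the resulting vector $Y(V)=(Y_1,Y_2,Y_3)$.

By Minkowski's inequality, $Y(V)$ is bounded in $L^q$ for $q=\sigma'^2/\sigma_1^2>1$. Clipping $V$ to $[-T,T]$ changes $Y(V)$ in $L^1$ by an amount that vanishes uniformly as $T\to\infty$. After clipping, $Y(V)$ is bounded. Each of its mixed moments of order $k$ is an average, over $k$ states, of the expectation of a function of $(V_{\omega_1},\dots,V_{\omega_k})$ with bounded Lipschitz norm at most $C_{T,k}\prod_ja_{\omega_j}$. The hypothesis on marginals now shows that $Y(U)$ and $Y(G)$ have the same weak limit along any subsequence on which both converge.

Since $V_\omega$ is centered,
$$\frac{\mathbb E\mathcal F(\psi(V))}s=\mathbb EY_3-\mathbb E\,\Xi,\qquad\Xi=\frac{\sqrt sY_1+\log(1-\sqrt sY_1+sY_2)}s.$$
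Jensen's inequality gives $1-\sqrt sY_1+sY_2\geq e^{-\sqrt sY_1}$. On this region, $\Xi$ is continuous in $(s,Y_1,Y_2)$, with value $Y_2-Y_1^2/2$ at $s=0$. Moreover $0\leq\Xi\leq Y_2$. Uniform integrability therefore yields
$$\mathbb E\mathcal F(\psi(U))-\mathbb E\mathcal F(\psi(G))=o(s).\tag{21}$$

Convexity gives $\tilde\psi_\omega\geq\psi_\omega+pb_\omega$. Hence
$$\mathcal F(\tilde\psi(G))-\mathcal F(\psi(G))=\log\langle\tilde w\,e^{\tilde\psi(G)-\psi(G)}\rangle\geq p\langle\tilde wb\rangle.\tag{22}$$
For each $\omega$, with probability at least $1/2$, both $|G_\omega|$ and $\langle e^{M|G|}\rangle$ are at most $C$. On this event, $\tilde w_\omega\geq c$ and $x_\omega^2\leq2\tilde\psi_\omega'(G_\omega)^2+Cb_\omega$. The same argument applies to $U$, $w$ and $\psi$.

If $B$ denotes the minimum in the statement, we obtain
$$\mathbb E\langle\tilde wb\rangle\geq c\langle b\rangle,\qquad s\leq C(B+\langle b\rangle).$$
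By (21) and (22), the difference to be bounded is at most $o(1)(B+\langle b\rangle)-cp\langle b\rangle$. This is at most $\eta B$ for large $n$. ∎

### B.5 Proof of Lemma A.4

Fix $l$. The row $h=h_l$ is a uniform sign vector, independent of the order $\pi$ of the columns. The Hanson–Wright inequality [17] and Hoeffding's inequality show that, except with probability $n^{-3}$,
$$|h^\top Jh-\delta|\leq C\sqrt{m\log n},\qquad\|Jh\|_\infty\leq C\sqrt{\log n}.$$
Condition on such an $h$, and put $w=Jh-(h^\top Jh/n)h$. Then $w$ is within $C\sqrt{\log n}$ of $(J-\frac\delta n\mathrm{Id})h$.

The vector $v$ with entries $v_c=h_cw_c$ has sum zero, and it satisfies $\|v\|^2\leq Cm$ and $\|v\|_\infty\leq C\sqrt{\log n}$. Moreover,
$$\langle h_i,w\rangle=\sum_cH_{i\pi(c)}H_{l\pi(c)}v_c.$$
This vanishes for $i=l$. For $i\neq l$, orthogonality of the rows shows that it is twice the sum of $v$ over a uniform subset of size $n/2$. Comparison with sampling with replacement gives $\mathbb E\langle h_i,w\rangle^4\leq Cm^2$. Thus $\|w\|_{(4)}\leq C\sqrt m$ with probability at least $1/2$.

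The vector $(\langle h_i,w\rangle/\sqrt n)_i$ is a fixed orthogonal image of the randomly permuted vector $v$. By (6), except with probability $n^{-3}$, the vector $w$ lies within $C\log n$ of $\{f:\|f\|_{(4)}\leq C\sqrt m\}$. A union bound over $l$ completes the proof. ∎
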